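# Block thresholding when the band-limited noise covariance is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block thresholding for correlated data relies on thresholds computed from the noise covariance. It is shown here that the covariance is not needed, provided the errors are symmetric, have finite variances, and are independent at lags beyond a known bound $b$. They may be nonstationary and non-normal. For designs that are roughly uniform at the scale of $b$ points, a linear-time estimator satisfies a global and a local oracle inequality under every such noise.

Matching lower bounds are proved for equispaced designs and normal moving average noise of bounded order. Over Besov balls with $p\ge2$ and smoothness $1/p<\alpha<r$, where $r$ is the order of the method, the estimator attains the minimax integrated risk for *known* covariance. This holds up to a constant free of the moving average coefficients and a remainder of order $(b\log n/n)^{2\alpha}$.

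Locally, adapting to all covariances of bandwidth $b$ can have a price. If the spectral density has a zero of order $2d$ at the origin, the adaptive pointwise rate is $(\log n/n)^{(2d+1)\gamma}$, with $\gamma=2\alpha/(2\alpha+2d+1)$, whereas $(\log n/n^{2d+1})^\gamma$ is attainable with known covariance. The global inequality cannot be retained if either the symmetry or the knowledge of $b$ is removed.

## 1 Introduction

Consider the regression model
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with fixed sample points and noise covariance $\Sigma$. For equispaced points and i.i.d. normal errors, the best adaptive rates for a function of smoothness $\alpha$ are
$$E\|\hat f-f\|_2^2\le Cn^{-2\alpha/(2\alpha+1)},\qquad E(\hat f(x)-f(x))^2\le C(\log n/n)^{2\alpha/(2\alpha+1)}.\tag{2}$$
Hall et al. [12] obtained the first by block thresholding, and Cai [5] obtained both with one estimator. Lepski [18] and Brown and Low [4] showed that the logarithm in the second is unavoidable.

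For stationary correlated noise, Johnstone and Silverman [13] let the threshold vary with the resolution level. Kovac and Silverman [15] treated irregular designs and band-limited $\Sigma$ by interpolating to a grid and computing the variance of every wavelet coefficient. Chicken [7], the starting point of this paper, thresholds each block of these coefficients at a multiple of its summed variances. The first rate in (2) is given there for $p\ge2$ and $\alpha>0.81$, under a condition that makes the block sums of squares chi-squared. That theory takes the variances as known, and its application to correlated errors needs the covariance structure to be supplied from outside the data.

This requirement is a serious one. A band-limited covariance has more free parameters than there are observations, and correlated noise can imitate a signal; see Opsomer et al. [19]. Work on unknown noise has therefore imposed further structure. Von Sachs and MacGibbon [22] assume local stationarity. Krivobokova et al. [16] estimate the mean together with a stationary autocovariance. Caron Parte et al. [6] derive penalties from bounds on the covariances. Brown et al. [3] reach both rates in (2) with an unknown error law, but for i.i.d. errors.

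In [7] and [15] the finite bandwidth of $\Sigma$ serves mainly to keep the computation fast. It will be shown that a bound on the bandwidth can take the place of $\Sigma$ itself. One linear-time estimator balances approximation error against the actual noise level, globally and locally, under every symmetric $b$-dependent noise with finite variances. The constants do not depend on the noise or on $b$.

The actual noise level may be far below what the variances suggest. Negative correlation, such as that produced by differencing, yields rates faster than (2); see Beran and Feng [2]. The estimator finds these rates too. For equispaced points and normal moving averages of bounded order, it matches the global minimax risk for known covariance up to a small remainder, even at or near a unit root. The local problem behaves differently. A short burst of noise can pass for a bump in $f$, and at a unit root this forces a higher power of $\log n$ than the one in Lepski's theory. That power is determined exactly.

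Several ingredients are borrowed.

- Quartiles of group means were used as variance-free confidence limits by Devroye et al. [10]. Related uses of signs appear in [17] and [20].
- Combining intervals across scales goes back to [18] and to Goldenshluger and Nemirovski [11].
- Fitting polynomials to local averages is the average-interpolation device used in [8].
- Comparing exceedance counts with those of a sign-flipped copy is the principle of knockoffs [1], used uniformly in the threshold as in [14].

The new elements are a block threshold that is valid for every noise in the class, a recursion that controls both losses at once, and the lower bound for the local price.

Section 2 describes the noise, the function spaces and the estimator. Section 3 works out two examples. The theorems are stated in Section 4 and proved in Section 5.

## 2 Noise, function spaces, and the estimator

### 2.1 Noise and design

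Fix integers $r\ge1$ and $b\ge1$, with $n\ge128r(r+2)b$. The integer $b$ may grow with $n$.

Let $\mathcal N_b$ be the class of noise vectors $\varepsilon$ with finite variances such that $-\varepsilon$ has the law of $\varepsilon$ and, for each $i$, $(\varepsilon_1,\dots,\varepsilon_i)$ is independent of $(\varepsilon_{i+b+1},\dots,\varepsilon_n)$. It contains every centered normal vector, singular or not, with $\Sigma_{ik}=0$ for $|i-k|>b$.

The design is assumed to satisfy $0=x_0\le x_1\le\dots\le x_n=1$ and, for some $\kappa\ge1$,
$$\frac{k-i}{\kappa n}\le x_k-x_i\le\frac{\kappa(k-i)}n\qquad\text{whenever }k-i\ge b.\tag{3}$$

Put $m_j=n2^{-j}$ and $L_j=64(r+2)(j+1)$. Let $J^*$ be the largest $j$ with $m_j\ge2rbL_j$. Then
$$2^{-J^*}\le Ch_*,\qquad h_*=(b/n)\log(n/b).$$
For $0\le j\le J^*$, the $k$th *cell* of level $j$ consists of the indices $\lfloor(k-1)m_j\rfloor<i\le\lfloor km_j\rfloor$. It is identified with the interval $(x_{\lfloor(k-1)m_j\rfloor},x_{\lfloor km_j\rfloor}]$, the first cell also containing $0$. Cells are nested, and their lengths are within a factor $2\kappa$ of $2^{-j}$.

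A *block* of level $j$ is a cell of level $j-\lceil\sqrt j\rceil$, regarded as a group of $N_j=2^{\lceil\sqrt j\rceil}$ cells of level $j$. Blocks of successive levels are nested. For a block $B$, the notation $I\subset B$ refers to these $N_j$ cells.

Let $T$ be the shift $(Tw)_i=w_{i-1}$, and let $\Delta=1-T$. For $m\ge1$, let $\mathcal W(m)$ be the set of sequences on $\mathbb Z$ that are supported on at most $m$ consecutive integers and satisfy $\|\Delta^rw\|_\infty\le m^{-r-1}$. Repeated summation gives
$$\|\Delta^kw\|_\infty\le Cm^{-k-1},\qquad\|\Delta^kw\|_2^2\le Cm^{-2k-1},\qquad 0\le k\le r.\tag{4}$$
The noise level in a cell $I$ at scale $m$ is the largest variance of such a smooth average:
$$v(I,m)=\sup\{w'\Sigma w:\ w\in\mathcal W(m),\ w\text{ supported in }I\}.$$
Write $v(m)=v([0,1],m)$. Rescaling $w$ shows that
$$v(I,m')\le(m/m')^{2r+2}v(I,m),\qquad m'\le m.\tag{5}$$

### 2.2 Function spaces

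All regression functions are continuous. For $0<\alpha<r$, let
$$|f|_{\alpha,p}=\sup_{h>0}h^{-\alpha}\|\Delta_h^rf\|_{L^p[0,1-rh]},$$
where $\Delta_h^r$ is the $r$th forward difference with step $h$. Put $B_p^\alpha(M)=\{f:|f|_{\alpha,p}\le M\}$. For $\alpha>1/p$ this set contains the usual Besov balls of radius $cM$, whatever their third index.

The Hölder ball is $\Lambda^\alpha(M)=B_\infty^\alpha(M)$, which is contained in $B_p^\alpha(M)$. The local class $\Lambda^\alpha(M,x^*,\delta)$ restricts only the differences taken inside $(x^*-\delta,x^*+\delta)$.

Treating steps above and below $h$ separately gives, for smooth $g$ and any $h>0$,
$$|g|_{\alpha,p}\le2^rh^{-\alpha}\max(\|g\|_p,\ h^r\|g^{(r)}\|_p).\tag{6}$$

Let $e(I)$ be the uniform distance on $I$ from $f$ to the polynomials of degree less than $r$. Let $e_j(B)$ be the root mean square of $e(I)$ over the level $j$ cells in $B$. For $p\ge2$, $1/p<\alpha<r$ and $f\in B_p^\alpha(M)$,
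$$e_j([0,1])\le CM2^{-j\alpha}.\tag{7}$$
For $f\in\Lambda^\alpha(M,x^*,\delta)$, one has $e(I)\le CM|I|^\alpha$ on cells inside the neighborhood. These standard facts are verified in the Appendix.

### 2.3 The estimator

The *nodes* of a cell $I$ are the midpoints of its $r$ equal subintervals. Let $\Lambda_0$ be their Lebesgue constant, which depends only on $r$. For a polynomial $Q$ of degree less than $r$, let $|Q|_I$ be $\Lambda_0$ times the maximum of $|Q|$ over the nodes. Then
$$\sup_I|Q|\le|Q|_I\le\Lambda_0\sup_I|Q|.$$

*Replicates.* Let $I$ have level $j$, and let $L$ be $2$ or $L_j$. Cut the initial indices of $I$ into $2rL$ consecutive slots of length $\ell=\lfloor m_j/(2rL)\rfloor\ge b$. Discard the even slots, and call the odd ones windows $1,\dots,rL$. In each window, form averages with weights proportional to $\{i(\ell+1-i)\}^r$, $i=1,\dots,\ell$.

For $1\le k\le L$, the replicate $Q_k$ is the polynomial of degree less than $r$ for which $Q_k(x_i)$ and $y_i$ have the same average in each of the windows $k,k+L,\dots,k+(r-1)L$.

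*Bands.* Take $L=L_j$. At each node, find the $(L/4)$th smallest and the $(L/4)$th largest of the values of $Q_1,\dots,Q_L$. Interpolate these by polynomials $Q^-$ and $Q^+$, and put $W_I=|Q^+-Q^-|_I$. The band on $I$ is
$$\tfrac12(Q^++Q^-)\pm\tfrac12W_I.$$
Let $\Pi_j$ clip a function pointwise to the level $j$ bands.

*Block thresholds.* Take $L=2$, and put
$$U_I=(Q_1+Q_2)/2,\qquad D_I=(Q_1-Q_2)/2.$$
Let $S_j$ equal $\Pi_jU_I$ on $I$. For a block $B$ of level $j$, define
$$\rho_B^2=\frac1{N_j}\Big(4\sum_{I\subset B}|D_I|_I^2+{\sum_{I\subset B}}^{*}W_I^2\Big).\tag{8}$$
The starred sum contains only the $L_j$ largest terms, or all terms if $N_j\le L_j$.

*Recursion.* Functions are stored on the grid formed by the nodes of the level $J^*$ cells. Let $\|\cdot\|_B$ be the root mean square over the grid points in $B$. Let $\eta(u,\tau)=\operatorname{sgn}(u)(|u|-\tau)_+$.

Start with $g_{-1}=f_{-1}=0$. For $j=0,\dots,J^*$, put $g_j=\Pi_jg_{j-1}$ and, on each block $B$ of level $j$,
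$$f_j=\begin{cases}\Pi_jf_{j-1},&\|S_j-\Pi_jf_{j-1}\|_B\le3\rho_B,\\ S_j+\eta(g_j-S_j,\tau_B),&\text{otherwise.}\end{cases}\tag{9}$$
Here $\tau_B$ is the least $\tau\ge0$ with $\|\eta(g_j-S_j,\tau)\|_B\le\rho_B$. The estimate $\hat f$ interpolates $f_{J^*}$ by a polynomial of degree less than $r$ on each finest cell.

The first line of (9) discards a block of detail that is no larger than the noise. The second line, called an *update*, accepts the detail but pulls it toward $g_j$, so that a few noisy cells cannot leave spikes. The only inputs besides the data are $r$ and $b$.

## 3 Two examples

The general bounds are easier to read after two special cases. Both follow from Section 4.

### 3.1 Arbitrary variances

For noise in $\mathcal N_b$, one has $w'\Sigma w\le(2b+1)\sum_iw_i^2\Sigma_{ii}$. Fix $q>1$ and let $\sigma^2=(n^{-1}\sum_i\Sigma_{ii}^q)^{1/q}$. For $p\ge2$ and $1/p<\alpha<r$, (4) and Theorem 1 give
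$$\sup_{f\in B_p^\alpha(M)}E\|\hat f-f\|_2^2\le C\Big\{M^{\frac2{2\alpha+1}}\Big(\frac{b\sigma^2}n\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac{b\sigma^2}n+M^2h_*^{2\alpha}\Big\}.$$
If $b$ is fixed and the variances are bounded near $x^*$, the second rate in (2) holds on $\Lambda^\alpha(M,x^*,\delta)$. The variances and correlations may change arbitrarily from one observation to the next.

The designs in [7] have gaps of at most $K/n$, but may contain clusters. Keeping one point from every second interval of length $2K/n$ produces a design satisfying (3), with sample size of order $n/K$. The last observation is never used, so its position may be taken to be $1$. Hence, for fixed $b$ and bounded variances, both rates in (2) hold on those designs with $\Sigma$ unknown.

### 3.2 A moving average near a unit root

Let $\varepsilon_i=z_i-az_{i-1}$, where the $z_i$ are i.i.d. standard normal and $0\le a\le1$. Take $x_i=i/n$, $b=M=1$, and $p,\alpha$ as above. By Theorem 2 and (19), the maximal global risk of $\hat f$ and the minimax risk with $a$ known both have order
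$$\{(1-a)^2/n\}^{2\alpha/(2\alpha+1)}+n^{-6\alpha/(2\alpha+3)},$$
uniformly in $a$. Table 1 gives the rates at $a=1$.

| | Covariance known | Only the bandwidth known |
|---|---|---|
| Global | $n^{-3\gamma}$ | $n^{-3\gamma}$ |
| Local, $\alpha$ unknown | $(\log n)^\gamma n^{-3\gamma}$ attainable | $(\log n)^{3\gamma}n^{-3\gamma}$ |

Table 1: Rates for differenced white noise, with $\gamma=2\alpha/(2\alpha+3)$. The lower right entry is optimal in the sense of Theorem 3.

## 4 Theorems on convergence rates

Unless stated otherwise, the constants $c$ and $C$ depend only on $r,\kappa,q,\alpha$ and $p$.

**Theorem 1** *Suppose that (3) holds and the noise is in $\mathcal N_b$. Let $q>1$. For every continuous $f$, every $J\le J^*$ and every block $B$ of level $J$,*
$$\frac1{|B|}E\int_B(\hat f-f)^2\le C\Big\{\Big(\sum_{j=J}^{J^*}e_j(B)\Big)^2+\Big(\frac1{N_J}\sum_{I\subset B}v(I,m_J)^q\Big)^{1/q}\Big\},\tag{10}$$
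$$E\sup_B(\hat f-f)^2\le C\max_{I\subset B}\Big\{e(I)^2+v\Big(I,\frac{m_J}{J+1}\Big)\Big\}.\tag{11}$$
*In particular, for $2\le p\le\infty$ and $1/p<\alpha<r$,*
$$\sup_{f\in B_p^\alpha(M)}E\|\hat f-f\|_2^2\le C\min_{J\le J^*}\Big\{M^22^{-2J\alpha}+\Big(2^{-J}\sum_{I\text{ of level }J}v(I,m_J)^q\Big)^{1/q}\Big\}.\tag{12}$$
*The estimator is computed in $O(n)$ arithmetic operations.*

There is no logarithm in (10) or (12). Moreover, (10) and (11) involve only the signal and noise inside $B$. Different levels may therefore be chosen in different parts of the interval.

To compare with an estimator that knows the covariance, let $\theta$ be a real polynomial of degree at most $r$. Let $\Gamma$ be the covariance of $((\theta(T)z)_i)_{i=1}^n$, where $z$ is a standard normal white noise. Put
$$F(m)=\int_0^{1/m}|\theta(e^{\mathrm i\omega})|^2\,d\omega,\qquad R_n=\min_{1\le m\le n}\{M^2(m/n)^{2\alpha}+F(m)\}.$$
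The notation $\Sigma\preceq\Gamma$ means that $\Gamma-\Sigma$ is positive semidefinite.

**Theorem 2** *Let $2\le p\le\infty$ and $1/p<\alpha<r$.*

*(a) If (3) holds, the noise is in $\mathcal N_b$, and $\Sigma\preceq\Gamma$, then*
$$\sup_{f\in B_p^\alpha(M)}E\|\hat f-f\|_2^2\le C(R_n+M^2h_*^{2\alpha}).$$

*(b) If $x_i=i/n$ and the noise is $N(0,\Sigma)$ with $\Gamma/K\preceq\Sigma$ for some $K\ge1$, then*
$$\inf_{\tilde f}\sup_{f\in\Lambda^\alpha(M)}E\|\tilde f-f\|_2^2\ge cR_n/K.$$
*The infimum includes estimators that know $\Sigma$, $\alpha$ and $M$.*

The constants are free of $\theta$. Thus, for equispaced points and normal band-limited noise with $\Gamma/K\preceq\Sigma\preceq\Gamma$, stationary or not, ignorance of $\Sigma$ costs at most a factor $CK$ and the remainder $M^2h_*^{2\alpha}$. For fixed $M$ and fixed nonzero $\theta$, the remainder is negligible whenever $b=n^{o(1)}$. A generous bound on the bandwidth is then harmless.

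**Theorem 3** *Fix $b$, $0<\alpha<r$, $M,\delta>0$ and $x^*\in(0,1)$. Fix a nonzero $\theta$ of degree at most $\min(r,b)$, with a zero of order $d\ge0$ at $1$. Put*
$$\gamma=\frac{2\alpha}{2\alpha+2d+1},\qquad\varphi_n=\Big(\frac{\log n}n\Big)^{(2d+1)\gamma}.$$
*Let risk mean expected squared error at $x^*$. The following hold for all large $n$, with constants that may depend on the fixed quantities.*

*(a) If (3) holds, the noise is in $\mathcal N_b$, and $\Sigma\preceq\Gamma$, then the risk of $\hat f$ on $\Lambda^\alpha(M,x^*,\delta)$ is at most $C\varphi_n$.*

*(b) Let $x_i=i/n$ and fix $\alpha'\in(\alpha,r)$. There are $a>0$ and covariances $\Sigma_n$ of bandwidth $b$ with two properties. First, under $N(0,\Sigma_n)$ noise, the risk of $\hat f$ on $\Lambda^{\alpha'}(M)$ is at most $n^{-2a}\varphi_n$. Second, every estimator $\tilde f$ with risk at most $n^{-a}\varphi_n$ at $f=0$ under that noise satisfies, under $N(0,\Gamma)$ noise,*
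$$\sup_{f\in\Lambda^\alpha(M)}E(\tilde f(x^*)-f(x^*))^2\ge c\varphi_n.$$

*(c) If (3) holds and the noise is known to be $N(0,\Gamma)$, an estimator not depending on $\alpha$ or $M$ has risk at most $C(\log n/n^{2d+1})^\gamma$ on $\Lambda^\alpha(M,x^*,\delta)$.*

By (b), any improvement on the order $\varphi_n$ is paid for with a power of $n$ at another smoothness and another covariance of the same bandwidth. Part (c) is Lepski's method and is included for comparison. Together they show that, for $d\ge1$, the adaptive rate exceeds what known covariance allows by the factor $(\log n)^{2d\gamma}$.

The last theorem concerns the assumptions. At $f=0$, (10) with $J=0$ gives $E\|\hat f\|_2^2\le Cv(n)$. Even much weaker forms of this property have consequences.

**Theorem 4** *Let $x_i=i/n$ and $1/2<\alpha<r$.*

*(a) Let $n/b\ge C$. Suppose that $E\|\tilde f\|_2^2\le(n/b)^{1/2}v(n)$ at $f=0$ for every noise in $\mathcal N_b$. Then, under i.i.d. $N(0,\sigma^2)$ noise with $0\le\sigma^2\le M^2b(b/n)^{2\alpha}$,*
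$$\sup_{f\in B_2^\alpha(M)}E\|\tilde f-f\|_2^2\ge cM^2h_*^{2\alpha}.$$
*If the hypothesis is imposed only for normal noise in $\mathcal N_b$, the conclusion holds with $b/n$ in place of $h_*$.*

*(b) Let $1\le K\le cn$. Suppose that $E\|\tilde f\|_2^2\le Kv(n)$ at $f=0$ for all independent, bounded, centered errors, symmetric or not. Then the maximal risk of $\tilde f$ on $B_2^\alpha(M)$ is at least $cM^2K^{-2\alpha}$, even with no noise.*

Part (a) shows that the remainder in Theorem 2 has the right order when $p=2$. It also shows that $b$ must be supplied. If $2\alpha/(2\alpha+1)<\beta<1$, no estimator satisfies (12) for both $b=1$ and $b=\lceil n^\beta\rceil$, for all $M$ and all large $n$. Part (b) shows that symmetry cannot be weakened to mean zero.

Some limits of these results should be noted. The lower bounds are for equispaced points, and the case $p<2$ is not treated. When neighboring variances differ enormously, an estimator that knows them can reweight the data, and (12) is not claimed to match it. The constant in $L_j$ was chosen for ease of proof, and no claim is made about small samples.

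## 5 Proofs

### 5.1 Theorem 1

*Replicates.* The average of a polynomial over a window is its value at some point in the range of that window. The $r$ windows of one replicate are separated by at least $(2L-1)\ell\ge\max(b,m_j/(4r))$ indices. By (3), the corresponding points are at least $c|I|$ apart. Lagrange interpolation then bounds the polynomial on $I$ by $C$ times its largest absolute window average.

Each $Q_k$ is therefore well defined and linear in the data. Write $Q_k=Q_k^f+Q_k^\varepsilon$. Since polynomials are reproduced,
$$\sup_I|Q_k^f-f|\le Ce(I).\tag{13}$$

For given $j$ and $L$, any two windows are separated by at least $b$ unused indices. Hence the $Q_k^\varepsilon$, over all $k$ and all cells of the level, are independent and symmetric.

The function $\{u(1-u)\}_+^r$ has a Lipschitz derivative of order $r-1$, so the window weights lie in $C\mathcal W(\ell)$. By (5),
$$E|Q_k^\varepsilon|_I^2\le\begin{cases}Cv(I,m_j),&L=2,\\ Cv(I,m_j/(j+1)),&L=L_j.\end{cases}$$

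*A good event for each block.* Let $B$ have level $j$. Write $L=L_j$ and
$$u_B=\max_{I\subset B}v(I,m_j/(j+1)).$$
Let $\nu_I$ be the $(L/4)$th largest of $|Q_1^\varepsilon|_I,\dots,|Q_L^\varepsilon|_I$, and let $\nu_B=\max_{I\subset B}\nu_I$. With $\sigma^2=Cu_B$, independence and Chebyshev's inequality give
$$P(\nu_B>s)\le N_j2^L(\sigma^2/s^2)^{L/4}\le(8\sigma/s)^{L/2}.$$
It follows that $E\nu_B^4\le Cu_B^2$.

Put $a_I=|U_I^\varepsilon|_I$ and $a_I'=|D_I^\varepsilon|_I$. Let $A_B$ be the event on which both of the following hold.

1. At every node of every cell of $B$, at least $L/4$ of the values of $Q_1^\varepsilon,\dots,Q_L^\varepsilon$ are nonnegative and at least $L/4$ are nonpositive.
2. For all $s\ge0$, $\ \#\{I\subset B:a_I>s\}\le L+4\,\#\{I\subset B:a_I'>s\}$.

By Hoeffding's inequality, the first condition fails with probability at most $2rN_je^{-L/8}$.

For the second, note that changing the sign of $Q_2^\varepsilon$ in the two-replicate construction interchanges $a_I$ and $a_I'$. Make these changes by independent fair coins, one for each cell. This preserves the joint law of the pairs. Condition on the original noise, and order the cells by decreasing $\mu_I=\max(a_I,a_I')$. In each cell, one outcome of the coin gives $a_I'=\mu_I$.

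Except with probability $\sum_{k>L}e^{-k/8}\le8e^{-L/8}$, this outcome occurs in at least $k/4$ of the first $k$ cells, for every $k>L$. Taking $k=\#\{I:\mu_I>s\}$ gives the second condition.

Define $Z_B=\nu_B1_{A_B^c}$. By the Cauchy–Schwarz inequality,
$$EZ_B^2\le C2^{j/2}e^{-L_j/16}u_B.\tag{14}$$

*The bands.* On $I\subset B$ put $\beta_j=e(I)+Z_B$. An order statistic moves by no more than the largest change in the values being ordered. By (13), the two quartiles at a node are therefore within $Ce(I)+\nu_I$ of $f$, so that
$$W_I\le C(e(I)+\nu_I).$$

The value of $f$ at a node is within $C\beta_j$ of the interval between the quartiles. On $A_B$ this follows from the first condition, and off $A_B$ it follows from $Z_B=\nu_B$. Let $Q$ be the best polynomial approximation to $f$ on $I$. At each node,
$$|Q-\tfrac12(Q^++Q^-)|\le W_I/(2\Lambda_0)+C\beta_j.$$
Hence $f$ is within $C\beta_j$ of the band throughout $I$. For any function $g$, it follows that
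$$|\Pi_jg-f|\le\max(|g-f|,C\beta_j),\qquad|\Pi_jg-f|\le W_I+C\beta_j.\tag{15}$$

*The threshold.* Let $\bar a$ equal $\min(a_I,W_I)$ on $I$. By (13) and (15),
$$|S_j-f|\le\bar a+C\beta_j.$$
On $A_B$, for every $t\ge0$,
$$N_j\|(\bar a-t)_+\|_B^2\le4\sum_{I\subset B}(a_I'-t)_+^2+{\sum_{I\subset B}}^{*}W_I^2.\tag{16}$$
To see this, bound $\bar a$ by $W_I$ on the $L$ cells with the largest $a_I$. The other cells contribute at most
$$\int_0^\infty\big(\#\{I:a_I>s+t\}-L\big)_+\,2s\,ds,$$
and the second condition bounds this by the first sum in (16).

By (13), $a_I'\le|D_I|_I+Ce(I)$. Apply (16) with $t=0$, and then with $t=C\max_B\beta_j$. On $A_B$ this gives
$$\|\bar a\|_B\le\rho_B+C\|\beta_j\|_B,\qquad\|(\bar a-C\max_B\beta_j)_+\|_B\le\rho_B.$$
Off $A_B$ both inequalities also hold, because then $\bar a\le W_I\le C\beta_j$. Since $|g_j-S_j|\le|g_j-f|+\bar a+C\beta_j$, one always has
$$\|S_j-f\|_B\le\rho_B+C\|\beta_j\|_B,\qquad\tau_B\le\max_B|g_j-f|+C\max_B\beta_j.\tag{17}$$
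Here and below, maxima over $B$ are taken on the grid.

*One step of the recursion.* If an update occurs, (9) and (17) give
$$\|f_j-f\|_B\le2\rho_B+C\|\beta_j\|_B,\qquad\|\Pi_jf_{j-1}-f\|_B\ge2\rho_B-C\|\beta_j\|_B.$$
With (15), this shows that in both cases of (9),
$$\|f_j-f\|_B\le\min\big(4\rho_B,\ \|f_{j-1}-f\|_B\big)+C\|\beta_j\|_B.\tag{18}$$

After an update, $f_j$ lies between $S_j$ and $g_j$, and $|f_j-g_j|\le\tau_B$. Thus $f_j$ always lies in the level $j$ band, and after an update
$$\max_B|f_j-f|\le2\max_B|g_j-f|+C\max_B\beta_j.$$

*Summing the exceptional terms.* Now fix a block $B$ of level $J$. For $j\ge J$, let $Z_j$ be the maximum of $Z_{B'}$ over the level $j$ blocks $B'$ inside $B$. There are at most $2^j$ of these. Since $(j+1)/(J+1)\le2^{j-J}$, (5) gives $u_{B'}\le2^{(4r+4)j}u_B$. By (14),
$$EZ_j^2\le C2^{(4r+11/2)j}e^{-(4r+8)j}u_B\le C4^{-j}u_B.$$
Therefore $Z=\sum_{j\ge J}Z_j$ satisfies $EZ^2\le C4^{-J}u_B$.

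*The local bound.* Let $\bar e=\max_{I\subset B}e(I)$. Both $g_J$ and $f_J$ lie in the level $J$ band, so their errors on $B$ are at most $C(\bar e+\nu_B)$.

At every later level, $\beta_j\le\bar e+Z$ on $B$. The first inequality in (15) involves a maximum, so errors do not accumulate, and
$$\max_{j\ge J}\max_B|g_j-f|\le C(\bar e+\nu_B+Z).$$
The same bound, with a larger constant, holds for $f_j$. Indeed, a step without an update obeys (15), while the bound after an update involves $g_j$ and not $f_{j-1}$.

On a finest cell $I'$, interpolation gives
$$\sup_{I'}|\hat f-f|\le\Lambda_0\max_{\text{nodes of }I'}|f_{J^*}-f|+(1+\Lambda_0)e(I').$$
Taking second moments proves (11).

*The global bound.* Blocks of the same level contain equally many grid points. Apply (18) to each level $j$ block inside $B$, and use Minkowski's inequality. This gives
$$\|f_{J^*}-f\|_B\le4\rho_B+C\sum_{j=J}^{J^*}e_j(B)+CZ.$$
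From (8), (13) and the bound on $W_I$,
$$E\rho_B^2\le C\Big\{e_J(B)^2+\frac1{N_J}\sum_{I\subset B}v(I,m_J)+\frac{L_J}{N_J}u_B\Big\}.$$
The last term also dominates $EZ^2$. By (5),
$$\frac{L_J}{N_J}u_B\le C(J+1)^{2r+3}N_J^{1/q-1}\Big(\frac1{N_J}\sum_{I\subset B}v(I,m_J)^q\Big)^{1/q}.$$
The factor in front is bounded, because $N_J\ge2^{\sqrt J}$ and $q>1$. The interpolation bound now yields (10). Summing over blocks, with Minkowski's and Jensen's inequalities and (7), yields (12).

*Computation.* Form the cumulative sums of $i^ky_i$ and $i^kx_i^l$ for $0\le k\le2r$ and $0\le l<r$. Each replicate then costs $O(1)$ operations. With linear-time selection, the bands and thresholds at level $j$ cost $O(2^jL_j)$.

The equation for $\tau_B$ is monotone and piecewise quadratic, and is solved in linear time by repeated splitting at the median. Thus (9) costs $O(2^{J^*})$ for each level. The total is $O(n+2^{J^*}L_{J^*})=O(n)$. ∎

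### 5.2 Theorem 2

For the rest of the paper, $\psi$ is a fixed $C^\infty$ function supported in $(0,1)$, with $0\le\psi\le1$ and $\psi(1/2)=1$.

Write $\theta(T)=\sum_{k=0}^rc_k\Delta^k$. For each $m\in[1,\infty]$, the functions $\{m(1-e^{\mathrm i\omega/m})\}^k$, $0\le k\le r$, are linearly independent on every interval. At $m=\infty$ they are read as $(-\mathrm i\omega)^k$. By continuity and compactness, their Gram matrices on $[0,1]$ have eigenvalues bounded above and away from zero. Hence
$$F(m)\asymp V(m):=\sum_{k=0}^rc_k^2m^{-2k-1},\tag{19}$$
with constants depending only on $r$.

*(a)* By (4), $w'\Gamma w=\|\theta(T)w\|_2^2\le CV(m)$ for $w\in\mathcal W(m)$ supported in $\{1,\dots,n\}$. Thus $v(m)\le CF(m)$.

Let $m$ attain $R_n$, and let $J$ be the largest level not exceeding $J^*$ with $m_J\ge m$. Then $F(m_J)\le F(m)$ and $2^{-J}\le\max(2m/n,Ch_*)$. Now apply (12).

*(b)* Adding independent noise cannot reduce the minimax risk, and dividing $\Gamma$ by $K$ divides $R_n$ by at most $K$. So it suffices to take $\Sigma=\Gamma$. A change of $\theta(T)u$ in the mean can be produced by shifting $z$ by $u$. Its Kullback–Leibler divergence is therefore at most $\|u\|_2^2/2$.

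Let $1\le m\le\bar m=n/(r+2)$. Let $T$ act on functions on $\mathbb R$ by a unit shift, and put
$$G=\theta(T)\{m^{-1/2}\psi(\cdot/m)\}.$$
Then $G(mt)=\sum_kc_km^{-k-1/2}\psi_{k,m}(t)$, where $\psi_{k,m}$ is the $k$th difference quotient of $\psi$ with step $1/m$. After taking Fourier transforms, the compactness argument above applies to the $\psi_{k,m}$. Their derivatives are bounded uniformly in $m$. Therefore
$$\int G^2\ge cmV(m),\qquad\|G\|_\infty+m^r\|G^{(r)}\|_\infty\le CV(m)^{1/2}.$$

With $l=\lceil m\rceil+r\le n$, consider the functions
$$f_\xi(x)=\lambda\sum_{0\le k<\lfloor n/l\rfloor}\xi_kG(nx-kl),\qquad\xi_k\in\{0,1\},$$
where $\lambda^2=c\min\{1,M^2(m/n)^{2\alpha}/V(m)\}$. The summands have disjoint supports, so $f_\xi\in\Lambda^\alpha(M)$ by (6). Changing one $\xi_k$ costs a divergence of at most $\lambda^2/2$. Assouad's lemma [21, Theorem 2.12] bounds the minimax risk below by
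$$c\min\{F(m),\ M^2(m/n)^{2\alpha}\}.$$
The first entry decreases in $m$ and the second increases. If they are equal for some $m\in[1,\bar m]$, the proof is complete. Two cases remain.

Suppose $F(1)<M^2n^{-2\alpha}$. Then $R_n\le2M^2n^{-2\alpha}$. The two functions $\pm cMn^{-\alpha}\sum_k\psi(nx-k)$ lie in $\Lambda^\alpha(M)$ and vanish at every sample point. This gives the bound.

Suppose $F(\bar m)>M^2(\bar m/n)^{2\alpha}$. Then $R_n\le CV(n)$. Put $a_k=c_kn^{-k}$. It suffices to find a sequence $(u_i)_{1-r\le i\le n}$ bounded by $C$, and a polynomial $Q$ of degree less than $r$, such that
$$(\theta(T)u)_i=Q(i/n)\quad(1\le i\le n),\qquad\|Q\|_2\ge c\max_k|a_k|.$$
Indeed, $\pm cn^{-1/2}Q$ then lie in $\Lambda^\alpha(M)$, have divergence at most $1$, and have squared distance at least $cV(n)$.

If $\max_{k<r}|a_k|\ge|a_r|/(2r)$, take $u_i=(i/n)^{r-1}$. For $k<r$, $(n\Delta)^ku$ is a polynomial in $i/n$ of exact degree $r-1-k$, with a fixed leading coefficient and bounded other coefficients. Also $\Delta^ru=0$. The bound on $\|Q\|_2$ follows.

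Otherwise take $Q=a_r$. Let $\mathcal J$ be $n^{-1}$ times cumulative summation on $\{1,\dots,n\}$, which has norm at most $1$ on $\ell^\infty$. Set $u_i=0$ for $i\le0$ and
$$u=\mathcal J^r\Big(1+\sum_{k<r}\frac{a_k}{a_r}\mathcal J^{r-k}\Big)^{-1}\mathbf 1.$$
Then $\theta(T)u=a_r$ on $\{1,\dots,n\}$, and the Neumann series gives $|u_i|\le2$. ∎

### 5.3 Theorem 3

*(a)* Here $v(m)\le CF(m)\le Cm^{-2d-1}$. Choose $J$ with $2^{-2J\alpha}\asymp\varphi_n$. For large $n$, $J\le J^*$ and the level $J$ block containing $x^*$ lies in the given neighborhood. By (11), the risk is at most
$$C\{2^{-2J\alpha}+(2^J\log n/n)^{2d+1}\}\le C\varphi_n.$$

*(b)* Choose $a>0$ with
$$3a(1+2\alpha')<(2d+1)\gamma(\alpha'/\alpha-1).$$
For a small constant $c_0$ to be fixed later, put
$$L=c_0\log n,\qquad m=\big\lceil n(L/n)^{(2d+1)/(2\alpha+2d+1)}\big\rceil,\qquad\lambda=L/m,\qquad H=\lambda^{d+1/2}.$$
Then $H^2\asymp\varphi_n$ and $H\le(m/n)^\alpha$.

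Let $i_0=\lfloor nx^*-m/2\rfloor$, and identify $\mathbb R^m$ with the sequences supported on $i_0<i\le i_0+m$. Put $u(x)=(nx-i_0)/m$ and $u_i=u(i/n)$, so that $u(x^*)\to1/2$. Factor $\theta(T)=\theta_0(T)\Delta^d$, where $\theta_0(1)\ne0$. Finally, let
$$h=c_1\lambda^{1/2}(\psi(u_i))_i\in\mathbb R^m$$
for a small constant $c_1\le1$. Then $\|h\|_2^2\le L$.

*The second covariance.* If $d=0$, take $\Sigma_n=\Gamma$. If $d\ge1$, let $\Sigma_n$ be the covariance of
$$\theta_0(T)(\Delta^dz+\lambda^d\zeta),\tag{20}$$
where $\zeta\sim N(0,I_m)$ is independent of $z$. This matrix has bandwidth $b$.

In either case, (4) shows that for $m'\ge m$ the noise level under $\Sigma_n$ satisfies
$$v(m')\le C\{(m')^{-2d-1}+\lambda^{2d}m(m')^{-2}\}\le C\varphi_n\,m/m'.$$
Apply (11) and (5) with $m_J\asymp mn^{3a}$. The risk of $\hat f$ on $\Lambda^{\alpha'}(M)$ is at most
$$C\{\varphi_n^{\alpha'/\alpha}n^{6a\alpha'}+(\log n)^{2r+2}\varphi_nn^{-3a}\}\le n^{-2a}\varphi_n.$$
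This is the first property.

*Splitting the burst.* Let $P_0$ be the law of the data under $f=0$ and $N(0,\Sigma_n)$ noise. Assume first that $d\ge1$. The burst $\zeta$ will be split into a smooth part, to be read as signal, and a remainder, to be absorbed in $z$.

Define
$$(A\zeta)_i=\sum_{k=0}^{d-1}\xi_k(\zeta)\,u_i^k\psi(u_i)$$
by requiring $\zeta-A\zeta$ to be orthogonal to $(u_i^k)_i$ for $0\le k<d$. The matrix $(m^{-1}\sum_iu_i^{k+l}\psi(u_i))_{k,l}$ converges to a positive definite limit. Hence the linear map $\xi$ has norm at most $Cm^{-1/2}$, and $\|A\|\le C$. Also $Ah=h$.

A sequence on an interval whose moments of order less than $d$ vanish has its $d$-fold cumulative sum supported in the same interval. Thus
$$\mathcal K\zeta=\lambda^d\Delta^{-d}(\zeta-A\zeta)$$
defines an operator on $\mathbb R^m$, with $\mathcal Kh=0$. The sequence (20) equals
$$\theta(T)\tilde z+\lambda^d\theta_0(T)A\zeta,\qquad\tilde z=z+\mathcal K\zeta.\tag{21}$$

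Cumulative summation on $l$ points has Euclidean operator norm at most $l$. Therefore $\|\mathcal K\|\le CL^d$.

For $1\le k\le m$, divide the $m$ indices into $k$ intervals of length at most $2m/k$. The vectors whose moments of order less than $d$ vanish on each interval form a subspace of codimension at most $dk$. On this subspace $A=0$, and $\mathcal K$ acts on each interval separately, with norm at most $(2L/k)^d$. So the singular values of $\mathcal K$ beyond the first $dk$ are at most $(2L/k)^d$. Since $\int_0^\infty\log(1+t^{-2d})\,dt<\infty$,
$$\log\det(I+\mathcal K'\mathcal K)\le d\log(1+CL^{2d})+d\sum_{k\ge1}\log\{1+(2L/k)^{2d}\}\le CL.\tag{22}$$

*The alternative.* Let $P_1$ be the law of the first expression in (21) when $\tilde z$ is instead a standard white noise and, independently,
$$\zeta\sim N(h,\Omega),\qquad\Omega=(I+\mathcal K'\mathcal K)^{-1}.$$
The divergence between the laws of the data is at most that between the laws of $(\zeta,\tilde z)$. By the chain rule and $\mathcal Kh=0$,
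$$\mathrm{KL}(P_1\|P_0)\le\tfrac12\{\|h\|_2^2+\operatorname{tr}\Omega-m-\log\det\Omega+\operatorname{tr}(\mathcal K'\mathcal K\Omega)\}.$$
The two traces add to $m$. By (22),
$$\mathrm{KL}(P_1\|P_0)\le C_2L,\tag{23}$$
where $C_2$ does not depend on $c_0$.

Under $P_1$ and given $\zeta$, the data follow (1) with noise $N(0,\Gamma)$ and regression function
$$f_\zeta(x)=\sum_l\theta_{0,l}\,G_\zeta(u(x)-l/m),\qquad G_\zeta(u)=\lambda^d\sum_{k<d}\xi_k(\zeta)u^k\psi(u).$$
Here the $\theta_{0,l}$ are the coefficients of $\theta_0$.

The vector $\lambda^d\xi(\zeta)$ has mean $(c_1H,0,\dots,0)$. Since $\Omega\preceq I$, its entries have variance at most $C\lambda^{2d}/m=CH^2/L=o(H^2)$. Fix $c_1$ small enough. By (6), with probability tending to one,
$$f_\zeta\in\Lambda^\alpha(M),\qquad|f_\zeta(x^*)|\ge2c_2H,\qquad c_2=c_1|\theta_0(1)|/4.\tag{24}$$

If $d=0$, let $P_1$ have noise $N(0,\Gamma)$ and the fixed regression function obtained from $G_\zeta=c_1H\psi$. Its mean vector is $\theta(T)h$, so (23) and (24) hold again.

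Let $\mathcal E=\{|\tilde f(x^*)|\ge c_2H\}$. The hypothesis on $\tilde f$ and Markov's inequality give $P_0(\mathcal E)\le n^{-a/2}$ for large $n$. Data processing gives
$$P_1(\mathcal E)\le\frac{\mathrm{KL}(P_1\|P_0)+\log2}{\log(1/P_0(\mathcal E))}\le\frac{C_2c_0\log n+\log2}{(a/2)\log n}\le\frac14,$$
once $c_0$ is small enough. With $P_1$-probability at least $1/2$, therefore, (24) holds and $\mathcal E$ does not. The maximal risk over $\Lambda^\alpha(M)$ is at least $c_2^2H^2/2\ge c\varphi_n$.

*(c)* Let $I_j$ be the level $j$ cell containing $x^*$. Starting from $0$, clip successively to the intervals
$$U_{I_j}(x^*)\pm C_0\{F(m_j)\log n\}^{1/2},\qquad j=0,\dots,J^*.$$
The noise in $U_{I_j}(x^*)$ is normal with variance at most $CF(m_j)$. For large $C_0$, the excess $X_j$ of its absolute value over the half-width satisfies $EX_j^2\le Cn^{-2r-1}$. As in (15), the final error is at most
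$$Ce(I_J)+2C_0\{F(m_J)\log n\}^{1/2}+\sum_jX_j$$
for every $J\le J^*$. Choose $J$ with $2^{-2J\alpha}\asymp(\log n/n^{2d+1})^\gamma$. ∎

### 5.4 Theorem 4

For an integer $l\le n$, let
$$g(x)=cM(l/n)^{\alpha-1/2}\psi(nx/l).$$
By (6), $g\in B_2^\alpha(M)$. Also $\|g\|_2^2\asymp M^2(l/n)^{2\alpha}$ and $\|g\|_\infty^2\le C(n/l)\|g\|_2^2$. If $E\|\tilde f\|_2^2\le\|g\|_2^2/4$ when $f=g$, then the risk at $g$ is at least $\|g\|_2^2/4$. Each part is reduced to this observation.

*(a)* Let $L=\lfloor\frac14\log_2(n/b)\rfloor$ and $l=Lb$. With independent random signs $\xi_k$, take
$$\varepsilon_i=\xi_{\lceil i/b\rceil}\,g(i/n)+\sigma z_i.$$
This noise is in $\mathcal N_b$. By (4),
$$v(n)\le Cn^{-2}(Lb^2\|g\|_\infty^2+n\sigma^2)\le C(b/n)\|g\|_2^2.$$
With probability $2^{-L}$ the first $L$ signs are positive. The data at $f=0$ are then those of the signal $g$ in i.i.d. noise. Under the latter model, therefore,
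$$E\|\tilde f\|_2^2\le C2^L(b/n)^{1/2}\|g\|_2^2\le\|g\|_2^2/4$$
when $n/b$ is large. Since $l/n\asymp h_*$, the first claim follows.

For the normal version, let the $\xi_k$ be standard normal and use the random function
$$g(x)=cM(b/n)^\alpha\sum_{0\le k<\lfloor n/b\rfloor}\xi_k\psi(nx/b-k).$$
The noise $\varepsilon_i=g(i/n)+\sigma z_i$ is normal, lies in $\mathcal N_b$, and has $v(n)\le CM^2(b/n)^{2\alpha+1}$.

With probability at least $1/2$, the mean of the $\xi_k^2$ lies in $[1/2,2]$. On that event $g\in B_2^\alpha(M)$ and $\|g\|_2^2\ge cM^2(b/n)^{2\alpha}$. For at least one such realization, the conditional expectation of $\|\tilde f\|_2^2$ is at most $2(n/b)^{1/2}v(n)\le\|g\|_2^2/4$.

*(b)* Take the single bump $g$ with $l=\lfloor c'n/K\rfloor\ge2$, where $c'$ is small. As in the Bernoulli examples of [10], let the independent errors be
$$\varepsilon_i=\begin{cases}g(i/n)&\text{with probability }1-1/l,\\-(l-1)g(i/n)&\text{with probability }1/l.\end{cases}$$
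They are centered, and
$$v(n)\le Cn^{-2}l^2\|g\|_\infty^2\le C(l/n)\|g\|_2^2.$$
With probability at least $(1-1/l)^l\ge1/4$, the data at $f=0$ are exactly the values of $g$. On those data,
$$\|\tilde f\|_2^2\le4CK(l/n)\|g\|_2^2\le\|g\|_2^2/4.$$
Since $\|g\|_2^2\ge cM^2K^{-2\alpha}$, the theorem is proved. ∎

## 6 Appendix

Let $E_p(I)$ be the $L^p(I)$ distance from $f$ to the polynomials of degree less than $r$. For $1\le p<\infty$, Whitney's theorem in averaged form [9, Chapter 6, Sections 4 and 5] states that
$$E_p(I)^p\le\frac C{|I|}\int_0^{|I|/r}\int_{\{x:\ x,\,x+rh\in I\}}|\Delta_h^rf(x)|^p\,dx\,dh.$$
For $p=\infty$ it states that $e(I)$ is at most $C$ times the largest absolute $r$th difference inside $I$. The latter gives the local Hölder bound, and also (7) for $p=\infty$.

Let $p<\infty$. Bisect each level $j$ cell $l$ times, obtaining a partition $\mathcal P_l$. Summing Whitney's inequality gives
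$$\Big(\sum_{I\in\mathcal P_l}E_p(I)^p\Big)^{1/p}\le CM2^{-(j+l)\alpha}.$$
The best $L^p$ approximations on an interval $I$ and on one of its halves differ on that half by at most $C|I|^{-1/p}E_p(I)$. Along intervals shrinking to a point, the best approximations converge to the value of $f$ there, by continuity. Telescoping and Minkowski's inequality now give
$$\Big(\sum_{I\in\mathcal P_0}e(I)^p\Big)^{1/p}\le CM\sum_{l\ge0}2^{-(j+l)(\alpha-1/p)}\le CM2^{-j(\alpha-1/p)}.$$
Divide by $2^{j/p}$ and use $p\ge2$ to obtain (7).
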